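# AN EXPECTED POLYNOMIAL TIME APPROACH TO CAPACITY EXPANSION AND OTHER PSEUDO-POLYNOMIAL INTEGER PROGRAMS WITH RANDOM COSTS AND DEMANDS

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer programs are considered which consist of a totally unimodular system and any number of side inequalities. The variables range up to a bound $R$ that may be exponentially large. The side matrix is arbitrary and is not perturbed. The costs and the right-hand sides of the side inequalities are drawn independently and uniformly from intervals of relative length at least $1/\varphi$. The linear relaxation is assumed feasible with a margin of the same relative size.

It is shown that the nearly optimal solutions of the relaxation, including every integer optimum, are covered by a constant expected number of cubes whose side is polynomial in the dimensions, $\varphi$ and $\log R$. No subdeterminant enters the bound. A class of such programs, with integer matrices written in unary, is then shown to be exactly solvable in expected polynomial time if and only if it has a randomized pseudo-polynomial algorithm.

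Barchi's integer models of capacity expansion and employment smoothing, with block capacity, several shifts and backordering, are solved exactly in expected polynomial time when their costs and demands are random in this sense. Examples show that the geometric bounds fail if either source of randomness is removed.

# Chapter I

## I.1 Introduction

Barchi (Barchi 72; see also Barchi et al. 75) treated the joint planning of capacity, production and inventory as an integer program and solved it by enumeration. He found that the running time varied erratically with the costs and demands, and that rounding the linear programming optimum could give the wrong policy. He also found that an enumeration restarted near that optimum could finish much sooner. This leaves the question of how far from the linear programming optimum one must search in order to be sure of the integer optimum.

In the worst case the distance is exponential in the number of periods, even in his simplest model (section IV.1). The present work shows that a small relative uncertainty in the costs and demands changes the answer. On the average, fewer than eight restarts then suffice, each confined to a cube of polynomial side.

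Apart from a margin of feasibility, the proof uses only one feature of the models, noted by Barchi in his section III.1: they are networks with additional constraints. The result therefore applies to integer programs in general, under assumptions (a)–(c) of section I.3. Its main consequence, Theorem 2.3, identifies the classes of such programs that can be solved in expected polynomial time as those that are easy when all numbers are small.

## I.2 Problem Description

A firm must meet integer demands $d_1,\dots,d_N\ge0$ for one product. In period $i$ it buys $w_i$ machines, scraps $r_i$, and holds $W_i$. A machine makes up to $k$ units on each of $s$ shifts, and $k$ units will be called a *load*. Let $q_{ij}$ be the output of shift $j$, $v_i$ the inventory and $u_i$ the backlog. With costs stated per machine or per load, the problem is

$$\text{P1:}\quad\min\sum_{i=1}^N\Big[c(w_i)w_i+c(r_i)r_i+c(W_i)W_i+\tfrac1k\Big(c(v_i)v_i+c(u_i)u_i+\sum_{j}c(q_{ij})q_{ij}\Big)\Big]$$

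s.t.

$$W_i=W_{i-1}+w_i-r_i\tag{P1.1}$$

$$q_{ij}\le kW_i\tag{P1.2}$$

$$\textstyle\sum_jq_{ij}+(v_{i-1}-u_{i-1})-(v_i-u_i)=d_i\tag{P1.3}$$

with all variables non-negative and INTEGER. The initial capacity $W_0$ is given, and $v_0=u_0=v_N=u_N=0$.

Following Barchi, all costs other than $c(r_i)$ are non-negative. It is also assumed that buying a machine, holding it for zero or more periods, and scrapping it never yields a profit.

Fixing $u=0$ gives his increase-decrease model (CIDPI), with initial and final stock absorbed in the demands. Fixing $r=0$ as well gives his expansion model (CPI). Reading workers for machines gives employment smoothing. Backordering is among the extensions he left open.

## I.3 Problem Formulation

The general program has $n$ variables and $m\ge1$ side inequalities:

$$\text{P2:}\quad\min c\cdot x\quad\text{s.t.}\quad Ax\ge b,\quad Gx\ge g,\quad x^-\le x\le x^+,\quad x\text{ INTEGER.}$$

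Here $G$ is totally unimodular and may be empty. The vectors $g,x^-,x^+$ are integer, and the bounds lie in $[0,R]$ for an integer $R\ge1$. The matrix $A$ is arbitrary. Let $\alpha$ be the largest $\ell_1$ norm of a row of $A$, or 1 if that is greater.

For a positive integer $\varphi$, the following are assumed:

(a) The vector $b$ is uniform on a box $\Omega$ whose sides are at least $\alpha R/\varphi$.

(b) Independently, $c$ is uniform on a box $Q\subseteq[-1,1]^n$ whose sides are at least $1/\varphi$.

(c) For every $b\in\Omega$, some point of the linear relaxation has slack at least $\alpha R/\varphi$ in every row of $A$.

Boxes have sides parallel to the axes, and their positions are otherwise arbitrary. The rows of $G$ need neither noise nor slack, so they may include equations.

The following constants are used throughout:

$$\ell=1+\lceil\log_2R\rceil,\quad K=\lceil12n^4m^{1/2}\varphi^{5/2}\rceil,\quad\Gamma=3n\varphi,\quad\tau=\frac1{2n^2\varphi},\quad\eta=\frac1{20n^4\Gamma K^2\ell^2}.$$

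When computation is discussed, $A$ is integer and the algorithm receives $R$, $\varphi$ and the *recorded instance*. In this instance $b$ is replaced by $\lceil b\rceil$, which leaves the integer solutions unchanged. The vector $c$ is replaced by any rational $\hat c$ with $\|\hat c-c\|_\infty\le\eta/(8nR)$, for which $O(\log(nm\varphi R))$ binary places suffice. "Input length" means a bound on the binary length of the recorded instance. Algorithms may toss coins but may never give a wrong answer.

## I.4 Related Literature

The classical bound on the distance between linear and integer optima is $n$ times the largest subdeterminant (Cook et al. 86). Later bounds are exponential in the number of equations (Eisenbrand-Weismantel 20) or again depend on determinants (Aliev et al. 26, Kuhlmann-Xu 26). Oertel, Paat and Weismantel (Oertel et al. 20) let the right-hand side be random, and their bound for almost all right-hand sides is still proportional to a subdeterminant.

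The closest work belongs to smoothed analysis (Spielman-Teng 04). Beier and Vöcking (Beier-Vöcking 06) proved that a 0-1 problem has polynomial smoothed complexity exactly when it has a randomized pseudo-polynomial algorithm. Röglin and Teng (Röglin-Teng 09) obtained expected polynomial time for 0-1 problems. Röglin and Vöcking (Röglin-Vöcking 07) carried the characterization over to integer variables of polynomially bounded range.

Those theorems permit more general feasible sets and densities than are permitted here. They rest, however, on isolation arguments (Mulmuley et al. 87) whose bounds grow with the number of values a variable can take. Recent estimates of stability under cost perturbation also concern 0-1 polytopes (Friedlander 26). No characterization appears to have been known for exponentially large ranges.

Perturbations that leave the matrix fixed have been used to study the simplex method (Kelner-Spielman 06, Bach et al. 25). The device behind Lemma 2.2, adding a positive linear map to a monotone one, is due to Minty (Minty 62), and its use for area estimates is found in (Alberti-Ambrosio 99). Lemma 3.1 adapts the regeneration argument of (Florian-Klein 71).

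## I.5 Plan of the Work

Chapter II bounds the minors of the inverse optimal basis, the region to be searched, and the number of nearly optimal integer points. It ends with the algorithm and the characterization. Chapter III treats P1 and two further classes. Chapter IV contains examples and conclusions.

# Chapter II

## II.1 Transformation of P2

Until section II.4, divide $A$ and $b$ by $\alpha$, so that $\alpha=1$. Append the bounds to $G$, which remains totally unimodular. Every row $a_l$ of the whole system then has entries of absolute value at most 1.

A *basis* $B$ is a set of $n$ linearly independent rows. Let $x_B$ be the point at which they are tight. Let $F$ be the inverse of their matrix, with columns $f_l$, $l\in B$. The multipliers and slacks are

$$y_l=f_l\cdot c,\qquad t_l(x)=a_l\cdot(x-x_B).$$

Then

$$c=\sum_{l\in B}y_la_l,\qquad x-x_B=\sum_{l\in B}t_l(x)f_l,\qquad c\cdot(x-x_B)=\sum_{l\in B}y_lt_l(x).\tag{2.1}$$

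Let $C_B$ be the cone of cost vectors for which all $y_l\ge0$.

Degeneracy is handled lexicographically. Lower the right-hand side of row $l$ by $\varepsilon^l$, and let $\mathcal B(b)$ be the set of bases that are feasible for all small $\varepsilon>0$. The relaxed polytope is non-empty and simple. Hence the cones $C_B$, $B\in\mathcal B(b)$, cover $\mathbb R^n$ and have disjoint interiors. Letting $\varepsilon\to0$ shows that each corresponding $x_B$ is feasible for the relaxation of P2.

The *optimal basis* at $(b,c)$ is the first $B\in\mathcal B(b)$, in a fixed order, with $c\in C_B$. Its point $x^*=x_B$ solves the relaxation, and $0\le t_l(x)\le nR$ at every point $x$ of the relaxation. The data at which a given basis is the optimal basis form a set described by finitely many linear inequalities.

Let $M$ be the $n\times m$ matrix whose column $i$ is $f_i$ if row $i$ of $A$ is basic, and zero otherwise. Non-basic rows are given multiplier zero. While the basis stays fixed,

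$$x^*=Mb+\text{constant},\qquad y^A=M^Tc,\tag{2.2}$$

where $y^A$ lists the multipliers of the rows of $A$.

## II.2 Properties of the Optimal Basis

In this section $b$ is uniform on $\Omega$, and $c$ is uniform on any box in $[-2,2]^n$ with sides at least $1/\varphi$.

**Lemma 2.1** Every entry of $y^A$ lies in $[0,Y]$, where $Y=2n\varphi$. If $\Delta$ denotes the difference between the values at two data points, then

$$\Delta c\cdot\Delta x^*\le\Delta b\cdot\Delta y^A.$$

*Proof:* Apply (2.1) to the point $x^0$ of assumption (c). This gives $y_iR/\varphi\le c\cdot(x^0-x^*)\le2nR$, which is the first assertion.

Let $y,y'$ be the full multiplier vectors at the two data points, and $\sigma,\sigma'$ the full slack vectors of the two optima. Since $\Delta c=\sum_l\Delta y_l\,a_l$,

$$\Delta c\cdot\Delta x^*=\Delta b\cdot\Delta y^A+(y-y')\cdot(\sigma-\sigma').$$

By complementary slackness the last term equals $-y\cdot\sigma'-y'\cdot\sigma\le0$. QED

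The matrix $M$ can have exponentially large entries. The next lemma shows that such bases, however many there are, occupy little of the data space.

**Lemma 2.2** Let $J$ and $I$ be sets of $p$ rows and $p$ columns of $M$. Then

$$\mathbb E\,(\det M_{JI})^2\le(8n\varphi^3)^p.$$

*Proof:* Fix all data except $(b_I,c_J)$, which ranges over a box of volume at least $(R/\varphi^2)^p$. Let $\Lambda$ be the diagonal matrix whose entries are $Y$ divided by the lengths of the intervals of the $b_i$, $i\in I$. Let $\Lambda'$ be the diagonal matrix whose entries are $R$ divided by the lengths of the intervals of the $c_j$, $j\in J$. Define

$$\Phi(b_I,c_J)=(\Lambda b_I+y^A_I,\ \Lambda'c_J-x^*_J).$$

By Lemma 2.1, $\Delta\Phi\cdot(\Delta b_I,\Delta c_J)>0$ for any two distinct points. Thus $\Phi$ is one-to-one. Its image lies in a box of volume $(2Y)^p(2R)^p$.

On the set where a given basis is optimal, $\Phi$ is affine by (2.2), with determinant

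$$\det\begin{pmatrix}\Lambda&M_{JI}^T\\-M_{JI}&\Lambda'\end{pmatrix}=\det\Lambda\cdot\det(\Lambda'+M_{JI}\Lambda^{-1}M_{JI}^T)\ge(\det M_{JI})^2.$$

The images of these finitely many sets are disjoint. The integral of $(\det M_{JI})^2$ is therefore at most $(4YR)^p$. Divide by the volume of the domain and average over the remaining data. QED

Total unimodularity extends the estimate to the columns of $F$ that belong to unperturbed rows.

**Lemma 2.3** Let $\mu_p$ be the sum of the absolute values of all $p\times p$ minors of $F$, with $\mu_0=1$. Then

$$\mathbb E\,\mu_p\le\binom np(K\tau)^p.$$

*Proof:* Let $G_B$ consist of the basic rows of $G$. Inverting a maximal non-singular submatrix and padding with zeros gives a matrix $Z$ with entries $0,\pm1$ and $G_BZ=\mathrm{Id}$.

The columns of $F$ belonging to $G_B$ form the matrix $Z-MAZ$. Indeed, this matrix is annihilated by the basic rows of $A$, and $G_B$ maps it to the identity.

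For a row vector $\pi$, each entry of $\pi(Z-MAZ)$ is at most $\|\pi\|_1+\|\pi M\|_1$ in absolute value. The vector $\pi M$ has at most $n$ non-zero entries. Consequently

$$\|\pi F\|_2^2\le3n^2\big(\|\pi\|_2^2+\|\pi M\|_2^2\big).$$

Restrict this inequality of quadratic forms to a set $J$ of $p$ coordinates and take determinants. By the Cauchy-Binet formula,

$$\sum_{|L|=p}(\det F_{JL})^2\le(3n^2)^p\det(\mathrm{Id}+M_JM_J^T)=(3n^2)^p\sum_{J'\subseteq J}\ \sum_{|I|=|J'|}(\det M_{J'I})^2.$$

By Lemma 2.2 the right side has expectation at most $[3n^2(1+8mn\varphi^3)]^p$. There are at most $n^p$ sets $L$, so the Cauchy-Schwarz inequality gives

$$\mathbb E\sum_{|L|=p}|\det F_{JL}|\le(27n^4m\varphi^3)^{p/2}\le(K\tau)^p.$$

Now sum over $J$. QED

## II.3 Bounds for the Enumeration

For a box $Q'$ with sides at least $1/\varphi$, let $Q'^+$ be the box obtained by extending each side by $n\tau=1/(2n\varphi)$ at both ends. This multiplies the volume by at most $(1+1/n)^n\le e$. Both $Q^+$ and $Q^{++}$ lie in $[-2,2]^n$.

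For a non-increasing function $\psi:[0,\infty)\to[0,\infty)$, the optimal basis determines the parallelepiped

$$\Pi_\psi=\Big\{\sum_{l\in B}t_lf_l:\ 0\le t_l\le\psi(y_l)\Big\}.$$

**Lemma 2.4** Let $c$ be uniform on $Q'$, where $Q'$ is $Q$ or $Q^+$, and let $\Psi=\int_0^\tau\psi$. For every $h>0$,

$$\mathbb E\operatorname{vol}(\Pi_\psi+[0,h]^n)\le e\,(h+K\Psi)^n,\qquad\mathbb E\max_{x\in\Pi_\psi}\|x\|_1\le e\,nK\Psi.$$

*Proof:* Fix a basis $B$ and a set $L\subseteq B$ of size $p$. Extend $\psi$ by zero to negative arguments. For $\lambda\in[0,\tau]^L$, translation by $\sum_{l\in L}\lambda_la_l$ carries $Q'\cap C_B$ into $Q'^+\cap C_B$ and adds $\lambda_l$ to $y_l$. Therefore

$$\int_{Q'\cap C_B}\prod_{l\in L}\psi(y_l)\,dc\le\int_{Q'^+\cap C_B}\prod_{l\in L}\psi(y_l-\lambda_l)\,dc.$$

Average over $\lambda$. The integral of $\psi$ over any interval of length $\tau$ is at most $\Psi$, so the left side is at most $(\Psi/\tau)^p\operatorname{vol}(Q'^+\cap C_B)$.

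Now put

$$X_p=\sum_{|J|=|L|=p}|\det F_{JL}|\prod_{l\in L}\psi(y_l).$$

Multiply the last estimate by $|\det F_{JL}|$, sum over $J$, $L$ and $B\in\mathcal B(b)$, and average over $b$. Lemma 2.3, applied on $Q'^+$, gives

$$\mathbb E X_p\le e\binom np(K\Psi)^p.$$

The volume of a sum of segments in $\mathbb R^n$ is the sum of the absolute determinants of all sets of $n$ of them (Shephard 74). Hence

$$\operatorname{vol}(\Pi_\psi+[0,h]^n)=\sum_{p=0}^nh^{n-p}X_p,$$

and the first assertion follows from the binomial theorem. The second follows because $\|x\|_1\le X_1$ on $\Pi_\psi$. QED

Let $S(\delta)$ be the set of points $x$ of the linear relaxation with $c\cdot(x-x^*)\le\delta$.

**Theorem 2.1** Under (a)–(c), for every $\delta\ge1$ and $h>0$,

$$\mathbb E\operatorname{vol}(S(\delta)+[0,h]^n)\le e\,(h+K\delta\ell)^n,\qquad\mathbb E\max_{x\in S(\delta)}\|x-x^*\|_1\le e\,nK\delta\ell.$$

*Proof:* By (2.1), $S(\delta)\subseteq x^*+\Pi_\psi$ for $\psi(y)=\min(nR,\delta/y)$. Splitting the integral at $\tau/R$ gives $\Psi\le n\tau+\delta\ln R\le\delta\ell$. Apply Lemma 2.4. QED

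**Lemma 2.5** Let $b\in\Omega$ and $c\in Q$. If $R\ge\varphi$, then P2 has a feasible integer point $z$ with $c\cdot(z-x^*)\le2n\varphi$. If $R<\varphi$, this inequality holds for every $z\in[0,R]^n$.

*Proof:* The second assertion is immediate. For the first, take $x^0$ from (c) and put $x'=x^*+(\varphi/R)(x^0-x^*)$. Then $\|x'-x^*\|_\infty\le\varphi$, and every row of $A$ has slack at least 1 at $x'$.

By total unimodularity, the non-empty polytope $\{Gx\ge g,\ \lfloor x'\rfloor\le x\le\lceil x'\rceil\}$ contains an integer point $z$. This point satisfies $Az\ge b$ and $\|z-x^*\|_\infty\le\varphi+1$. QED

**Corollary 2.1.1** Under (a)–(c), every optimum of P2 lies in $S(\Gamma)$. The expected $\ell_1$ distance from $x^*$ to the farthest integer optimum, taken as zero if there is none, is $O(n^6m^{1/2}\varphi^{7/2}\ell)$ for every matrix $A$.

A pseudo-polynomial algorithm can use only the leading digits of the costs. A bound is therefore also needed on the number of integer points that those digits cannot distinguish from the optimum.

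**Theorem 2.2** Let $\mathcal N$ be the set of feasible integer points whose cost is within $\eta$ of the integer optimum. Under (a)–(c), $\mathbb E|\mathcal N|\le e^5$.

*Proof:* Put $\sigma_0=2^{1-\ell}\tau\le1/(nR)$. Cut $[0,\infty)$ into half-open intervals at the points

$$\sigma_0,\ 2\sigma_0,\ 4\sigma_0,\ \dots,\ \tau,\ 2\tau,\ 3\tau,\ 4\tau,\ \dots$$

Let $\sigma(y)$ be the length of the interval containing $y$. Then $\sigma$ is non-decreasing, and

$$\sigma(y)\le\tau,\qquad\sigma(y)\le\max(y,\sigma_0),\qquad\int_0^\tau\frac{dy}{\sigma(y)}=\ell.$$

Define

$$\kappa=\frac1{n\Gamma},\qquad\rho=\frac1{2nK\ell},\qquad\zeta=\kappa\rho,\qquad\psi=\frac{2\rho}{\sigma}.$$

Note that $1/\zeta$ is an integer and that $\kappa\eta=\zeta^2/(5n)$.

Fix $b$ and $B\in\mathcal B(b)$. A *cell* is a subset of $C_B$ obtained by confining each $y_l$ to one of the intervals. Any cell that meets $Q$ lies in $Q^+$. In one such cell, with interval lengths $\sigma_l$, write

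$$y_l=y_l^0+\sigma_l\xi_l,\quad\xi\in[0,1)^n,\qquad\omega_l(z)=\sigma_lt_l(z).$$

Let $U(\xi)=\{\omega(z):z\in\mathcal N\}$ when the cost vector with coordinates $\xi$ lies in $Q$. Otherwise let $U(\xi)$ be empty.

For $z\in\mathcal N$, Lemma 2.5 and (2.1) give $y_lt_l(z)\le\Gamma$. Also $\sigma_0t_l(z)\le1$. Hence $U(\xi)\subseteq[0,\Gamma]^n$. Comparing two nearly optimal points under each of their cost vectors, and adding the two inequalities, gives

$$(\xi-\xi')\cdot(\omega-\omega')\le2\eta\qquad\text{for }\omega\in U(\xi),\ \omega'\in U(\xi').\tag{2.3}$$

Let $\nu(\xi)$ be the largest size of a subset of $U(\xi)$ whose points are pairwise at least $\rho$ apart in the maximum norm. It will be shown that

$$\int_{[0,1)^n}\nu(\xi)\,d\xi\le e^2.\tag{2.4}$$

Take any translate of the grid $\zeta\mathbb Z^n$. At each of its $\zeta^{-n}$ points $\xi\in[0,1)^n$, choose a largest separated subset of $U(\xi)$. Map each chosen pair $(\xi,\omega)$ to $\xi-\kappa\omega$.

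Suppose two images differ by a vector $\chi$ with $\|\chi\|_\infty<\zeta'=\zeta n/(n+1)$. Then $\Delta\xi=\chi+\kappa\Delta\omega$. On the grid, $\zeta\|\Delta\xi\|_1\le\|\Delta\xi\|_2^2$. Thus (2.3) gives

$$\|\Delta\xi\|_2^2\le\zeta'\|\Delta\xi\|_1+2\kappa\eta\le\frac n{n+1}\|\Delta\xi\|_2^2+\frac{2\zeta^2}{5n}.$$

It follows that $\|\Delta\xi\|_2<\zeta$, so $\Delta\xi=0$. Then $\|\Delta\omega\|_\infty<\zeta/\kappa=\rho$, and the two pairs are the same.

The open cubes of side $\zeta'$ centered at the images are therefore disjoint. They lie in a cube of side $1+\kappa\Gamma=1+1/n$. Their number is at most $(1+1/n)^{2n}\zeta^{-n}\le e^2\zeta^{-n}$. Averaging over the translates of the grid proves (2.4).

By maximality, $U(\xi)$ is covered by $\nu(\xi)$ cubes of side $2\rho$. So for costs in $Q$, the set $\mathcal N$ is covered by $\nu(\xi)$ translates of $\Pi_\psi$. Each translate holds at most $V=\operatorname{vol}(\Pi_\psi+[0,1]^n)$ integer points, and $V$ is constant on the interior of the cell. Summing over all cells that meet $Q$, for all $B\in\mathcal B(b)$, gives

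$$\int_Q|\mathcal N|\,dc\le e^2\int_{Q^+}V\,dc.$$

Here $K\Psi=2K\rho\ell=1/n$. By Lemma 2.4 the mean of $V$ over $\Omega\times Q^+$ is at most $e^2$. The ratio of the volumes of $Q^+$ and $Q$ supplies the last factor $e$. QED

## II.4 Algorithm for P2

The algorithm works on the recorded instance, with $A$ in its original integer form. Steps 3 and 4 call a subroutine for instances with small integer data.

**Step 0** Set $h=3nK\Gamma\ell$. Draw $a^0$ uniformly from $\{0,\dots,h-1\}^n$.

**Step 1** Solve the linear relaxation. If it is infeasible, STOP. Otherwise let $\hat V$ be its value, and let $\hat S$ be the set of its points with $\hat c\cdot x\le\hat V+\Gamma$.

**Step 2** List the cubes $a+[0,h]^n$, $a\in a^0+h\mathbb Z^n$, that meet $\hat S$.

**Step 3** Round $\hat c$ to multiples of $\eta/(8nh)$, obtaining $\tilde c$. For each listed cube, minimize

$$\tilde C(z)=\hat c\cdot a+\tilde c\cdot(z-a)$$

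over the feasible points $z\in a+\{0,\dots,h-1\}^n$. If no cube has such a point, report infeasibility and STOP. Otherwise let $C^*$ be the least value found.

**Step 4** List all these points with $\tilde C(z)\le C^*+\eta/4$. Output one for which $\hat c\cdot z$ is least.

**Lemma 2.6** Assume (a)–(c) and $\|\hat c-c\|_\infty\le1/(8nR)$. If the recorded instance is feasible, its optimal value is at most $\hat V+\Gamma$. Steps 0–2 list at most $e^2$ cubes on the average, in expected time polynomial in the input length and $\varphi$.

*Proof:* The two objectives differ by at most $1/8$ on $[0,R]^n$. The recorded relaxation is contained in the original one, so $c\cdot x^*\le\hat V+1/8$. The first assertion now follows from Lemma 2.5. The same lemma gives $\hat V\le c\cdot x^*+2n\varphi+1/8$, and hence $\hat S\subseteq S(2\Gamma)$.

Each integer vector belongs to $a^0+h\mathbb Z^n$ with probability $h^{-n}$. The number of integer vectors $a$ whose cube meets $S(2\Gamma)$ is at most $\operatorname{vol}(S(2\Gamma)+[0,h+1]^n)$. By Theorem 2.1, the expected number of cubes is at most

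$$e\Big(1+\frac{1+2K\Gamma\ell}{h}\Big)^n\le e^2.$$

To list the cubes, choose the coordinates of $a$ in order. Given the earlier choices, two linear programs find the range of the next variable over the remaining part of $\hat S$. Every choice that meets this range leads to at least one cube. Thus at most $2n$ linear programs are solved per cube. QED

The main result can now be stated.

**Theorem 2.3** Let $\mathcal F$ be any set of pairs $(A,G)$, with $A$ integer and $G$ totally unimodular. Consider the programs P2 with matrices in $\mathcal F$ and arbitrary costs, right-hand sides and bounds. The following are equivalent:

(i) Some algorithm solves all of them that have integer data, in expected time polynomial in the dimensions and the largest absolute value of the data.

(ii) Some algorithm solves the recorded instance exactly whenever (a)–(c) hold, in expected time polynomial in the input length, $\alpha$ and $\varphi$.

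In (ii) the expectation is over both the data and the coins, and $R$ enters only through its number of digits.

*Proof:* Assume (i), and use that algorithm as the subroutine. If the recorded instance is infeasible, this is reported in Step 1 or Step 3. Otherwise let $\hat z$ be an optimum of it. By Lemma 2.6, $\hat z$ is among the points considered in Step 3.

At all those points, $|\tilde C(z)-\hat c\cdot z|\le\eta/8$. Hence $|C^*-\hat c\cdot\hat z|\le\eta/8$, and $\hat z$ is listed in Step 4. The output is therefore optimal.

Every listed point satisfies $\hat c\cdot z\le\hat c\cdot\hat z+\eta/2$. Since $c$ and $\hat c$ give values within $\eta/8$ of each other on $[0,R]^n$, every listed point belongs to $\mathcal N$.

In the variables $z-a$, each subproblem has the same matrices and has bounds in $[0,h-1]$. Its right-hand sides can be truncated to absolute value $(\alpha+n)h$ without changing the feasible set. Its costs become integers of polynomial size on multiplication by $8nh/\eta$. Each call thus takes expected polynomial time.

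Step 3 uses one call per cube. In Step 4, fix the coordinates of $z$ one at a time, and pursue a partial assignment only if its best completion qualifies. This uses at most $nh$ calls per listed point. By Lemma 2.6 and Theorem 2.2, the expected number of calls is at most $e^2+e^5nh$. This proves (ii).

Now assume (ii), and take an instance with integer data $b^0,c^0$. Let $R\ge1$ bound the absolute values of all its data. If its relaxation is infeasible, there is nothing more to do.

Otherwise let $b_i$ be uniform on $[b^0_i-\frac23,\,b^0_i-\frac13]$, so that $\lceil b\rceil=b^0$. Let $T\ge R+1$ and $T'\ge2nR$ be the least powers of two satisfying these inequalities. Put $c=(c^0+\xi)/T$, with $\xi$ uniform on $[0,1/T']^n$. Then (a)–(c) hold with $\varphi=\max(3\alpha R,TT')$.

A recorded cost vector is obtained by tossing coins for the leading binary digits of $\xi$. The resulting perturbation changes the difference in $c^0$-cost of two feasible points by at most $1/2$. An optimum of the recorded instance is therefore optimal for $c^0$. Since $\alpha$ and $\varphi$ are polynomial in $n$ and $R$, (i) follows. QED

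# Chapter III

## III.1 Block Capacity, Multiple Shifts and Backordering

In P1 the block size $k$ may be exponentially large, so Steps 3 and 4 will be replaced by a direct method. Let $D$ be a positive integer bound on the demands, and put

$$R=3N\lceil D/k\rceil,\qquad n=(s+5)N,\qquad D_i=d_1+\dots+d_i,\qquad I_i=v_i-u_i.$$

**Lemma 3.1** If $W_0\le R$, then P1 has an optimal plan such that

(1) every variable, measured in machines or loads, is at most $R$;

(2) $w_ir_i=v_iu_i=0$ for all $i$;

(3) for each $i$ there is a $j\in\{0,\dots,N\}$ with $I_i\equiv D_j-D_i\pmod k$.

*Proof:* In any plan, total production is $D_N\le kR$. Replace $W_i$ by $\min(W_i,R)$, and let $w_i,r_i$ be the positive and negative parts of the successive differences. This preserves feasibility. It removes only machines that were bought and then either scrapped or kept to the end, so the cost does not rise.

Finitely many capacity schedules remain. For each of them, production is a minimum cost flow problem. There are $s$ arcs from a source to each period, and inventory and backlog arcs between consecutive periods. Choose a basic optimal flow. It is integer, and its arcs strictly between their bounds contain no cycle. This gives $v_iu_i=0$, and hence $v_i,u_i\le D_N$. Thus (1) and (2) hold.

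If $I_i=0$, take $j=i$. Otherwise let $j<i<j'$ be the nearest indices with zero net inventory. Periods $j+1,\dots,j'$ are connected by arcs strictly between their bounds, so at most one production arc into them is strictly between its bounds. Total production is therefore a multiple of $k$ either in periods $j+1,\dots,i$ or in periods $i+1,\dots,j'$. This gives (3), with $j$ or $j'$. QED

**Theorem 3.1** Let $\theta$ be a positive integer and let $W_0\le R$. Suppose that $d_i=\lceil b_i\rceil$, where $b_i$ is uniform on a subinterval of $[0,D]$ of length at least $D/\theta$. Suppose that each cost, per machine or per load, is uniform on a subinterval of $[-1,1]$ of length at least $1/\theta$, and that all these quantities are independent. Let the costs be recorded with error at most $1/(8nR)$, and let the recorded costs obey the conditions of section I.2.

Then P1, and likewise CPI and CIDPI, can be solved exactly in expected time polynomial in the input length and $\theta$.

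*Proof:* Suppose first that $D\ge k$. Measure $q,v,u$ in loads and bound every variable by $R$. Variables fixed at zero receive upper bound zero and dummy random costs.

Take (P1.1) and (P1.2) as the system $G$. On the columns of $W$ and $q$, each row has at most one $+1$ and one $-1$. The columns of $w$ and $r$ are unit vectors up to sign. The system is therefore totally unimodular, and it remains so when each equation is written as two inequalities.

Take (P1.3), relaxed to $\ge$, as the system $A$. Its entries are $0,\pm k$, so $\alpha\le k(s+4)$. Put $\varphi=6(s+4)N\theta$. Since $kR\le6ND$, it follows that $\alpha R/\varphi\le D/\theta$. Thus (a) holds, and (b) is clear. Holding $R$ machines and running one full shift in every period gives output $kR\ge3D$, which proves (c).

This program P2 is feasible. By Lemma 2.6 it has an integer solution of cost at most $\hat V+\Gamma$. That solution may deliver more than is demanded. Decompose its flow into paths and cycles and cancel the excess. The result is a plan for P1 of no greater cost. Consequently the plan of Lemma 3.1, measured in loads, lies in $\hat S$, and hence in one of the cubes listed in Step 2.

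Within a cube, $W_i$ has at most $h+1$ integer values, and $I_i/k$ lies in an interval of length $2h$. By (3), only $(2h+1)(N+1)$ values of $I_i$ need be considered.

Form a layered network on these states $(W_i,I_i)$, starting at $(W_0,0)$ and ending with $I_N=0$. Two consecutive states determine $w_i,r_i,v_i,u_i$ by (2). They also determine the output $I_i-I_{i-1}+d_i$. The arc is present if this output lies in $[0,skW_i]$ and no variable fixed at zero is used. Its cost is found by filling the cheapest shifts first.

Every path is a feasible plan, and the network of some cube contains an optimal one. Each network has polynomial size, and the expected number of networks is at most $e^2$.

If $D<k$, then $R=3N$, and the same shortest path calculation is applied to the single cube $[0,R]^n$. QED

## III.2 Other Classes

**Corollary 2.3.1** Statement (ii) of Theorem 2.3 holds for each of the following classes:

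(1) programs in which every constraint involves only variables whose indices differ by at most a fixed number $p$;

(2) programs in which every constraint has at most two non-zero coefficients, of opposite signs.

*Proof:* For (1), dynamic programming on the values of the last $p$ variables is pseudo-polynomial. For (2), Hochbaum and Naor (Hochbaum-Naor 94) minimize any linear objective in time polynomial in the input length and the ranges of the variables. In both cases (i) holds. QED

Class (1) includes a fixed number of products sharing one line at different rates, another of Barchi's extensions, provided that the rate coefficients are polynomially bounded integers.

Without noise, class (1) is NP-hard. The reduction of Briański et al. (Briański et al. 25) produces banded equations with coefficients of absolute value at most 8. Hardness persists under (c), since one may give each equation a variable that bounds its violation and minimize the sum of these variables.

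# Chapter IV

## IV.1 The Need for Both Perturbations

**Example 1: Random demands and fixed costs.** Take CPI with $k=s=1$, $W_0=0$, $N=3p$ and $T=2^p$. Draw each demand uniformly from $\{1,\dots,T\}$, and add $20jT$ to $d_{3j}$. The demand assumption of Theorem 3.1 then holds with $\theta=20p+1$.

Production is free and $c(W_i)=1$. A machine costs $1/T$ in period 1, nothing in the periods $3j-1$, and 1 in all other periods. Inventory costs 1 in the periods $3j$ and nothing otherwise. The cost of a plan is

$$D_N+W_1/T+X,$$

where $X\ge0$ is the sum of the idle capacity, the purchases at price 1, and the inventory held at price 1.

The condition $X=0$ forces capacity to have a constant value $\omega_j$ from period $3j-1$ through period $\min(3j+1,N)$. With $\omega_0=W_1$, it also forces

$$\omega_{j-1}+2\omega_j=\beta_j,\qquad\text{where }\beta_j=d_{3j-2}+d_{3j-1}+d_{3j}.$$

For $d_1\le\omega_0<d_1+T$ this recursion gives a feasible plan. Indeed, the increments $\delta_j=\omega_j-\omega_{j-1}$ satisfy $\delta_1\in[7T,12T]$ and, inductively,

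$$\delta_{j+1}=\tfrac12(\beta_{j+1}-\beta_j-\delta_j)\in[0,12T].$$

Every plan has $W_1\ge d_1$, so the linear programming optimum has $W_1=d_1$.

The recursion gives $\omega_0=\sum_j(-2)^{j-1}\beta_j+(-2)^p\omega_p$. The plan is thus integer for exactly one residue of $\omega_0$ modulo $T$. Because of $d_3$, that residue is uniform and independent of $d_1$. An integer plan with $X>0$ has $X\ge1$ and cannot be optimal.

At the integer optimum, therefore, $W_1-d_1$ is uniform on $\{0,\dots,2^{N/3}-1\}$. The two optima differ in cost by less than 1 and are exponentially far apart on the average.

**Example 2: Random costs and a fixed right-hand side.** Maximize $\sum_{j=0}^pc_jx_j$ subject to $|x_j|\le4^p$ and

$$x_{j+1}\le\tfrac34x_j,\qquad x_{j+1}\le\tfrac34(4^{p-j}-x_j),\qquad j=0,\dots,p-1.$$

Let $c_j$ be uniform on $[\frac12,1]$ for $j<p$, and let $c_p$ be uniform on $[\frac43,2]$. The point with all coordinates $-4^p$ has slack at least $4^{p-1}$ in these rows. After translation and scaling, (b) and (c) therefore hold with a constant $\varphi$.

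Let $y^+_{j+1},y^-_{j+1}$ be the multipliers of the two rows, and let $y_{j+1}$ be their sum. With $y_0=0$ and zero multipliers on the bounds, the dual equations are

$$y^-_{j+1}-y^+_{j+1}=\tfrac43(c_j-y_j),\qquad y_p=c_p.$$

For $j+1<p$, solve these with one member of each pair zero and the other non-negative. Induction gives $y_j\le\frac43$ and $|c_j-y_j|\le1$ for $j<p$. The last pair is then non-negative as well.

Given $x_{p-1}\in[0,4]$, take $x_p$ as large as possible. Determine $x_{p-2},\dots,x_0$ by making tight, in each pair, the row whose multiplier was not set to zero. Inductively $x_j\in[0,4^{p-j}]$, and the other row of the pair holds.

For $x_{p-1}=2$ this point is optimal by complementary slackness. For $x_{p-1}=\frac73$, one row of the last pair has slack $\frac12$, so the objective falls by at most 1. But $x_0$ moves by $\frac13(\frac43)^{p-1}$. Thus $S(1)$ has exponential diameter for every cost vector in the box.

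## IV.2 Conclusions

Under (a)–(c), large costs, right-hand sides and ranges add only a polynomial factor to the expected difficulty of an integer program. A search restarted around the linear programming optimum, which Barchi offered as a practical aid, becomes an exact method with a guarantee. Instances of his models that require an exponentially wide search exist, but they are rare in every box of costs and demands of inverse polynomial relative size.

The polynomials obtained here have high degree, and no claim is made about practical running times.

## IV.3 Extensions

The noise in (a) and (b) is measured against the largest possible row value and the largest cost. Steep discounting over a long horizon therefore makes $\varphi$ large, and noise proportional to each separate coefficient would need a different analysis.

Assumption (c) excludes equations outside the totally unimodular part, unless they can be relaxed as in Theorem 3.1. Large fixed charges for expansion are also not covered. They are the natural next case, since they are the simplest form of the concave costs that Barchi proposed to study.
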